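# Limits of surrogate-assisted multi-wave sampling for risk prediction under measurement constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive-only surrogate confirms some cases at no cost, and a budget of $C$ response measurements is spent on the remaining records. Park and Lee (2026) use a pilot followed by one optimized sample, and the leading term of their excess cross-entropy is at least of order $1/C$. We determine how much can be gained from other designs, other estimators and more sampling waves. We assume a correctly specified logistic model of fixed dimension $d$, a bounded linear predictor, finitely many covariate patterns, and at least about $C^2$ unlabeled records per pattern, up to a logarithm. We give an explicit local minimax rate over all sequential procedures, which ranges from $C^{-1}$ down to $C^{-2}$. For $d\ge8$ and $K\ge2$, the best $K$-wave procedure misses this rate by a worst-case factor of exact order $C^{2^{1-K}}$. In particular, for each budget there is a family of populations on which every two-step procedure has worst-case excess loss at least of order $C^{-1}$, although $C^{-3/2}$ is attainable. For every $d\ge2$, order $\log\log C$ waves are necessary and sufficient to attain the local rate uniformly.

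## 1 Introduction

In electronic health records, a diagnostic code often confirms a disease, while its absence leaves the patient's status unknown. Resolving that status requires chart review, so only a small number $C$ of the $N$ available records can be labeled. The analyst must decide which records to review and how often to revise that decision.

The usual answer has two steps. A pilot sample estimates the model, and a second sample is drawn from a design optimized at that estimate (Wang, Zhu and Ma, 2018; Zhang, Ning and Ruppert, 2021). Lee et al. (2023) developed such designs for positive-only surrogates. Park and Lee (2026) chose the design to minimize the leading term of the out-of-sample cross-entropy of an inverse-probability-weighted estimator. Existing optimality theory supports stopping after two steps. Chaudhuri et al. (2015) showed that two stages are nearly optimal for a class of regular likelihood models. Fu and Ning (2026) showed that they are minimax optimal, up to logarithms, for imbalanced logistic regression without a surrogate. Kluger and Bates (2026) provide inference when more waves are used.

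A positive-only surrogate makes the problem irregular. Where the surrogate misses few cases, a surrogate-negative record is almost certainly a control, and its response has small variance. A parametric model can carry this precision to the rest of the population. However, the location of such patients depends on the unknown parameter, and finding them may require more accuracy than a pilot provides.

We quantify this effect for logistic models with bounded linear predictor and finitely many covariate patterns. There are three results.

1. An explicit quantity $\Lambda_C$, of order between $C^{-2}$ and $C^{-1}$, is a local lower bound on the excess cross-entropy of every sequential design and every predictor.
2. Given a large unlabeled pool, a $K$-wave procedure attains $\Lambda_C$ within a factor of order $1+C^{2^{1-K}}/(1+C\mu)$. Here $\mu$ is the smallest conditional probability of a missed case. The procedure needs neither $\mu$ nor a model for the surrogate.
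3. This factor cannot be improved when $d\ge8$, $K\ge2$ and $\mu\le1/4$. This is the main result. A weaker polynomial lower bound holds for every $d\ge2$.

Several ideas come from elsewhere. Benchmarks based on a hardest local alternative follow Donoho and Liu (1991) and Cai and Low (2015). Vanishing noise is known to speed up heteroscedastic regression (Chaudhuri, Jain and Natarajan, 2017; Baby et al., 2023) and to make adaptivity useful in quantum tomography (Chen et al., 2023). Our design uses the barycentric spanners of Awerbuch and Kleinberg (2008). Related tradeoffs in the number of rounds appear in batched bandits (Perchet et al., 2016; Gao et al., 2019), Gaussian state tomography (Chen et al., 2026) and batched convex optimization (Duchi, Ruan and Yun, 2018). From the last of these we take the idea of nested hypotheses with one level per round. The new step is to realize such a hierarchy inside a fixed-dimensional logistic model, using only the sensitivity of the surrogate.

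Section 2 states the procedure and the bounds, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supplementary material.

## 2 Proposed methods and lower bounds

Table 1 collects the notation.

| Symbol | Description |
|---|---|
| $Y,\ S,\ Z$ | Response, surrogate, covariates |
| $\nu$ | Joint law of $(S,Z)$ |
| $p(z,\beta)$ | Risk, $\Pr(Y=1\mid Z=z)$ |
| $r(z)$ | $\Pr(S=1\mid Z=z)$ |
| $m(z,\beta)=p(z,\beta)-r(z)$ | Missed-case probability, $\Pr(Y=1,S=0\mid Z=z)$ |
| $N,\ C,\ K$ | Pool size, integer budget $C\ge2$, number of waves |

*Table 1: Notation.*

### 2.1 Risk prediction under sequential sampling

The records $(y_i,s_i,z_i)$, $i=1,\dots,N$, are independent copies of $(Y,S,Z)$. As in the simulations of Park and Lee, the model predicts $Y$ from $Z$. Fix $d\ge2$ and $B\ge2$, and put $\lambda=\operatorname{expit}'(B)$. We use the following conditions.

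**(C1)** The support of $Z$ is a known finite set $\mathcal Z$ of *patterns*. It spans $\mathbb R^d$, and every pattern has first coordinate 1. The risk is $p(z,\beta)=\operatorname{expit}(z^{\rm T}\beta)$, with $\beta\in\Theta=\{\beta:\max_{z\in\mathcal Z}|z^{\rm T}\beta|\le B\}$.

**(C2)** The surrogate is positive-only: $S\le Y$.

**(C3)** $N\min_{z\in\mathcal Z}\Pr(Z=z)\ge32\lambda^{-1}C^2\log(C|\mathcal Z|)$.

Only the upper bounds need (C3). Constants written $c$, or hidden in $\lesssim$, $\gtrsim$ and $\asymp$, are positive and depend only on $d$ and $B$. In particular, they do not depend on $K$ or $|\mathcal Z|$.

For $\mu\ge0$, let
$$\Theta_\mu(\nu)=\{\beta\in\Theta: m(z,\beta)\ge\mu\text{ for all }z\in\mathcal Z\}.$$
Each $\beta\in\Theta_0(\nu)$ determines, together with $\nu$, a law of $(Y,S,Z)$ satisfying (C2).

A *$K$-wave procedure* first observes the pool $\{(s_i,z_i)\}$. In each wave it selects a set of unmeasured surrogate-negative records and observes their responses. The set and its size may depend on the pool, the earlier responses and independent randomization. At most $C$ responses are measured in total. The output is any function $\hat p:\mathcal Z\to[0,1]$. A *sequential* procedure may use any number of waves.

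The excess cross-entropy and its expectation are
$$\mathcal E(\hat p,\beta)=\sum_z\Pr(Z=z)\operatorname{kl}\{p(z,\beta),\hat p(z)\},\qquad R(\beta)=\mathbb E_\beta\,\mathcal E(\hat p,\beta),$$
where kl is the Bernoulli Kullback–Leibler divergence. Our benchmark is
$$\Lambda_C(\beta)=\max\left\{\mathbb E(Z^{\rm T}v)^2:\ |z^{\rm T}v|\le\sqrt{\frac{m(z,\beta)}C}+\frac1C\ \text{ for all }z\in\mathcal Z\right\}.\tag{1}$$
Taking $v$ along the intercept gives a lower bound, and squaring the constraints gives an upper bound. For $\beta\in\Theta_\mu(\nu)$, they read
$$\frac\mu C+\frac1{C^2}\le\Lambda_C(\beta)\le\frac{2\Pr(Y=1,S=0)}C+\frac2{C^2}.\tag{2}$$

**Theorem 1.** *Assume (C1) and (C2). Let $\beta_0\in\Theta_0(\nu)$ satisfy $\max_z|z^{\rm T}\beta_0|\le B-1$. There is $\beta_1\in\Theta_0(\nu)$ with*
$$\max_z|z^{\rm T}(\beta_1-\beta_0)|\le C^{-1/2},\qquad\Lambda_C(\beta_1)\le4\Lambda_C(\beta_0),$$
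*such that, for every $N$, every sequential procedure satisfies*
$$\max_{j=0,1}\ \mathbb P_{\beta_j}\{\mathcal E(\hat p,\beta_j)\ge c\,\Lambda_C(\beta_0)\}\ge3/8.$$
*This holds even if the procedure knows $\nu$.*

### 2.2 Multi-wave sampling

Algorithm 1 favors patterns whose estimated missed-case probability is small. Because that estimate may be poor, each wave uses a range of regularization levels. For $0\le k\le K$, set
$$\tau_k=2^{K-k}\sqrt{d/C},\qquad\eta_k=\tau_k\,C^{2^{-k-1}}.$$

**Algorithm 1 (multi-wave sampling).**

(a) Let $\bar s(z)$ be the mean surrogate among records with pattern $z$. Put
$$\hat r(z)=\max\{\bar s(z)-1/(2C),\,0\},\qquad\hat\Theta=\{\beta\in\Theta:p(\cdot,\beta)\ge\hat r\}.$$
On $\hat\Theta$ define $h(z,\beta)=\{p(z,\beta)-\hat r(z)\}^{1/2}$. Choose any $\hat\beta^{(0)}\in\hat\Theta$.

(b) For $k=1,\dots,K$, do the following.

- For each $j\ge1$, let $A_{kj}$ be a set of $d$ patterns maximizing the absolute determinant of the vectors $z/\{h(z,\hat\beta^{(k-1)})+16^j\eta_{k-1}\}$.
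- In a single wave, for all $j$ and $z\in A_{kj}$, measure $n_{kj}=\lfloor(2^j\tau_k)^{-2}\rfloor$ new surrogate-negative records with pattern $z$. If $n_{kj}\ge1$, let $\bar y_{kj}(z)$ be their mean response, and put $\hat h_{kj}(z)=[\{1-\hat r(z)\}\bar y_{kj}(z)]^{1/2}$.
- Let $\hat\beta^{(k)}$ minimize over $\hat\Theta$ the criterion
$$\mathcal L_k(\beta)=\max_{j:\,n_{kj}\ge1}\ \max_{z\in A_{kj}}4^{-j}|\hat h_{kj}(z)-h(z,\beta)|,$$
where an empty maximum is zero.

(c) Return $p(\cdot,\hat\beta^{(K)})$. If any step cannot be carried out, return $p(\cdot,0)$.

Only finitely many $n_{kj}$ are nonzero. The number of measurements is at most $C\sum_{k,j}4^{k-K-j}\le4C/9$.

**Theorem 2.** *Assume (C1)–(C3). For all $K\ge1$, $\mu\ge0$ and $\beta_0\in\Theta_\mu(\nu)$, Algorithm 1 satisfies*
$$R(\beta_0)\lesssim\min\left\{\frac1C,\ \Big(1+\frac{C^{2^{1-K}}}{1+C\mu}\Big)\Lambda_C(\beta_0)\right\}.$$

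The factor in parentheses is at most 5 once $K\ge\log_2\log_2C$. Thus $\Lambda_C$ is the local minimax rate in the sense of Theorem 1.

### 2.3 The price of few waves

The next theorem shows that the factor in Theorem 2 is unavoidable, even with bounded and well-conditioned covariates.

**Theorem 3.** *Let $0\le\mu\le1/4$, and consider either of two cases:*

*(A) $d\ge8$, $K\ge2$ and $\kappa=2^{1-K}$;*

*(B) $d\ge2$, $K\ge1$ and $\kappa=2\cdot4^{-K}$.*

*For every $C$ there is a law $\nu$, with patterns as in (C1), satisfying*
$$\mathcal Z\subset[-1,1]^d,\qquad\mathbb E(ZZ^{\rm T})\succeq I/(2d),\qquad\min_z\Pr(Z=z)\gtrsim C^{-3/2},$$
*for which the following holds. For every $N$ and every $K$-wave procedure, even one that knows $\nu$, some $\beta\in\Theta_\mu(\nu)$ has*
$$\mathbb P_\beta\left\{\mathcal E(\hat p,\beta)\ge c\Big(1+\frac{C^\kappa}{1+C\mu}\Big)\Lambda_C(\beta)\right\}\ge3/8.$$

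Define the price of $K$ waves by
$$\Gamma_K(C,\mu)=\sup_{\nu,N}\ \inf_{K\text{-wave procedures}}\ \sup_{\beta\in\Theta_\mu(\nu)}\frac{R(\beta)}{\Lambda_C(\beta)},$$
where $(\nu,N)$ ranges over the pairs allowed by (C1) and (C3) with $\Theta_\mu(\nu)$ nonempty. Theorems 2 and 3 determine its order.

**Corollary 1.** *For $d\ge8$, $K\ge2$ and $0\le\mu\le1/4$,*
$$\Gamma_K(C,\mu)\asymp1+\frac{C^{2^{1-K}}}{1+C\mu}.$$
*For every $d\ge2$, order $\log\log C$ waves are necessary and sufficient to keep $\Gamma_K(C,0)$ bounded as $C\to\infty$.*

For $d\ge8$, two waves therefore have a bounded price exactly when $\mu$ is at least of order $C^{-1/2}$. Exactly perfect sensitivity is not needed for two steps to fail.

**Remark 1.** Park and Lee constrain the expected number of measurements. A procedure that measures at most $C$ responses on average can be stopped before it exceeds $8C$, which changes its output with probability at most $1/8$. Since $\Lambda_{8C}\ge\Lambda_C/64$, our lower bounds persist with probability $1/4$ in place of $3/8$. They thus cover the two-step procedure of Park and Lee, with the pilot counted in the budget.

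## 3 Examples

### 3.1 When surrogates miss cases everywhere

Suppose that $m(z,\beta_0)\ge\mu$ for a fixed $\mu>0$. Then $\Lambda_C(\beta_0)$ has order $1/C$ by (2). By Theorem 1, no design or estimator improves on that order in the local minimax sense.

### 3.2 When surrogates miss few cases in an unknown subgroup

Suppose that $m(z,\beta_0)\le\varepsilon$ on some set of patterns. Suppose also that every pattern is a linear combination of these, with coefficients of $\ell_1$ norm at most $L$. Then (1) gives
$$\Lambda_C(\beta_0)\le2L^2(\varepsilon/C+1/C^2).$$
The surrogate may be identically zero elsewhere. For bounded $L$ and $\varepsilon\le1/C$, Algorithm 1 with $K\ge\log_2\log_2C$ attains order $C^{-2}$ under (C3), without knowing the subgroup.

The leading term for inverse probability weighting shows no such gain. Write $p=p(Z,\beta_0)$ and $D=\mathbb E\{p(1-p)ZZ^{\rm T}\}$. For any sampling probabilities with $N\mathbb E\{(1-S)\pi(Z)\}\le C$, that term is
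$$\frac1{2N}\mathbb E\frac{(Y-p)^2Z^{\rm T}D^{-1}Z}{S+(1-S)\pi(Z)}\ \ge\ \frac2N\mathbb E\frac{(1-Y)p^2}{\pi(Z)}\ \ge\ \frac{2[\mathbb E\{p(1-p)\}]^2}C\ \ge\ \frac{2\lambda^2}C.$$
The first inequality uses $Z^{\rm T}D^{-1}Z\ge1/D_{11}\ge4$. The second uses the Cauchy–Schwarz inequality and $1-Y\le1-S$.

### 3.3 When a second wave does not improve the rate

Take $d\ge8$, $\mu=0$ and $C>256$, with $N$ large enough for (C3). For $K=2$, the proof of Theorem 3 constructs a law $\nu$ and a family of parameters on which $\Lambda_C\lesssim C^{-3/2}$. Table 2 gives the worst-case value of $R$ over this family.

| Procedure | Worst-case excess cross-entropy |
|---|---|
| Best procedure with one wave | $\asymp C^{-1}$ |
| Best procedure with two waves | $\asymp C^{-1}$ |
| Algorithm 1 with three waves | $\lesssim C^{-5/4}$ |
| Algorithm 1 with $\lceil\log_2\log_2C\rceil$ waves | $\lesssim C^{-3/2}$ |

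*Table 2: Bounds proved at the end of Section S.3.*

## 4 Discussion

Under (C1)–(C3), a positive-only surrogate can improve the local minimax rate from $C^{-1}$ to as fast as $C^{-2}$, and no further. For $d\ge8$, a pilot followed by one optimized sample can forfeit a factor of order $\sqrt C$, whatever estimator is used.

These results do not conflict with the optimality theorem of Park and Lee. That theorem compares designs for one estimator, with sampling probabilities bounded away from zero, so $C$ is proportional to $N$. We study budgets much smaller than the pool, and our least favorable populations depend on $C$ and $K$.

Algorithm 1 is meant to show that the bounds are attainable, and its constants have not been optimized. Unlike inverse probability weighting, it relies on correct specification to extrapolate from a few patterns. We have not determined the exact price for $K=1$, for $2\le d\le7$, or for pools smaller than (C3) allows.

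## Supplementary material

Write $\|\cdot\|_\nu$ for the $L^2$ norm under the law of $Z$, and $e_1,\dots,e_d$ for the standard basis. On $[-B,B]$ we have $\lambda\le\operatorname{expit}'\le1/4$ and $1-\operatorname{expit}\ge\lambda$. Pinsker's inequality and Taylor's theorem give
$$\mathcal E(\hat p,\beta)\ge2\|\hat p-p(\cdot,\beta)\|_\nu^2,\qquad\mathcal E\{p(\cdot,\beta'),\beta\}\le\tfrac18\mathbb E\{Z^{\rm T}(\beta'-\beta)\}^2.\tag{S.1}$$

Given the pool, the responses of the surrogate-negative records are independent Bernoulli variables with means $q(z,\beta)=m(z,\beta)/\{1-r(z)\}$. The inequality $\operatorname{kl}(q',q)\le(q'-q)^2/\{q(1-q)\}$ yields
$$\operatorname{kl}\{q(z,\beta'),q(z,\beta)\}\le\frac{\{z^{\rm T}(\beta'-\beta)\}^2}{16\lambda\,m(z,\beta)},\qquad\beta,\beta'\in\Theta_0(\nu).\tag{S.2}$$
Throughout, $0/0=0$.

### S.1 Proof of Theorem 1

Let $v$ attain (1) at $\beta_0$, with its sign chosen so that $\mathbb E(Z^{\rm T}v)\ge0$. Put
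$$u=v+2e_1/C,\qquad t=\lambda^2/16,\qquad\beta_1=\beta_0+tu,$$
and write $m_j=m(z,\beta_j)$. Then $\mathbb E(Z^{\rm T}u)^2\ge\Lambda_C(\beta_0)$, and
$$\frac1{2C}-\frac{m_0}2\le\frac1C-\sqrt{\frac{m_0}C}\le z^{\rm T}u,\qquad|z^{\rm T}u|\le\sqrt{\frac{m_0}C}+\frac3C.$$
Hence $|z^{\rm T}(\beta_1-\beta_0)|\le C^{-1/2}$, so $\beta_1\in\Theta$. The mean value theorem gives
$$\frac{\lambda t}2\Big(m_0+\frac1C\Big)\le m_1\le(\sqrt{m_0}+C^{-1/2})^2.$$
The left inequality shows that $\beta_1\in\Theta_0(\nu)$. The right one shows that each constraint in (1) at most doubles, so $\Lambda_C(\beta_1)\le4\Lambda_C(\beta_0)$.

By (S.2), for every $z$,
$$\operatorname{kl}\{q(z,\beta_0),q(z,\beta_1)\}\le\frac{10t^2(m_0+1/C)/C}{8\lambda^2t\,(m_0+1/C)}\le\frac1{8C}.$$
The pool has the same law under both parameters. By the chain rule, the two laws of everything the procedure observes have divergence at most $1/8$, and hence total variation distance at most $1/4$.

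The two risk functions are at $\|\cdot\|_\nu$ distance at least $\lambda t\Lambda_C(\beta_0)^{1/2}$. No output is at less than half this distance from both. Under one of the two parameters, the error is therefore at least half this distance with probability at least $3/8$. Now apply (S.1). ∎

### S.2 Proof of Theorem 2

**Step 1: the pool.** Let $\mathcal G$ be the event that every pattern has at least $C$ surrogate-negative records and satisfies $|\bar s(z)-r(z)|\le1/(2C)$. Put $L=\log(C|\mathcal Z|)$.

The number of surrogate-negative records with a given pattern is binomial with mean at least $32C^2L$. By Chernoff's bound, it falls below $16C^2L$ with probability at most $e^{-4L}$. Given the covariates, Hoeffding's inequality shows that a pattern with at least $16C^2L$ records violates the second requirement with probability at most $2e^{-8L}$. Thus $\Pr(\mathcal G^c)\le3|\mathcal Z|e^{-4L}\le C^{-2}$.

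The loss never exceeds $B^2/2$, so $\mathcal G^c$ contributes $O(C^{-2})$ to $R(\beta_0)$. By (2), this is within the claimed bound. From now on, condition on a pool in $\mathcal G$.

We have $r-1/C\le\hat r\le r$. So $\beta_0\in\hat\Theta$, and every step of the algorithm can be carried out. Write $m$, $q$ and $h_0$ for $m(z,\beta_0)$, $q(z,\beta_0)$ and $h(z,\beta_0)$. Then
$$h_0^2\in[m,\,m+1/C],\qquad(1-\hat r)q\in[m,\,m+1/C].\tag{S.3}$$

**Step 2: extrapolation from $d$ patterns.** Define $H(\beta)=\max_z|h(z,\beta)-h_0(z)|$, which is at most 1.

**Lemma 1.** *Let $\tilde\beta,\beta\in\hat\Theta$ and $\eta>0$, with $H(\tilde\beta)\le\eta$. Let $A$ be a set of $d$ patterns maximizing the absolute determinant of the vectors $z/\{h(z,\tilde\beta)+\eta\}$. Suppose that $|h(z,\beta)-h_0(z)|\le\tau$ on $A$, and put $T=2d\lambda^{-1}\tau(2+\tau/\eta)$. Then*
$$|z^{\rm T}(\beta-\beta_0)|\le T\{h_0(z)+\eta\}\ \text{ for all }z,\qquad H(\beta)\le T+\sqrt{T\eta}.$$

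*Proof.* Write $\tilde h=h(z,\tilde\beta)$ and $h=h(z,\beta)$. For $z\in A$,
$$\lambda|z^{\rm T}(\beta-\beta_0)|\le|h^2-h_0^2|\le\tau(2h_0+\tau)\le\tau(2+\tau/\eta)(\tilde h+\eta).$$
By Cramer's rule and maximality, every $z/(\tilde h+\eta)$ is a combination of the $d$ selected vectors with coefficients in $[-1,1]$. Since $\tilde h+\eta\le2(h_0+\eta)$, the first claim follows.

For any $z$, put $\varepsilon=|h-h_0|$. The first claim gives $\varepsilon(h+h_0)\le T(h_0+\eta)$. Because $h+h_0\ge\max(h_0,\varepsilon)$, we obtain $\varepsilon^2\le T\varepsilon+T\eta$. This implies the second claim. ∎

**Step 3: sampling error.** Let $U_k=1+2\mathcal L_k(\beta_0)/\tau_k$. Chernoff's bound and the inequality $\operatorname{kl}(x,q)\ge(\sqrt x-\sqrt q)^2$ show that, given the earlier waves,
$$\Pr\big(|\sqrt{\bar y_{kj}}-\sqrt q|\ge t\big)\le2\exp(-n_{kj}t^2).$$
If $n_{kj}\ge1$, then $n_{kj}\ge(2^j\tau_k)^{-2}/2$. By (S.3), $|\{(1-\hat r)q\}^{1/2}-h_0|\le C^{-1/2}\le\tau_k$. The conditional eighth moment of $\hat h_{kj}-h_0$ is therefore $O\{(2^j\tau_k)^8\}$. Bounding the maximum in $\mathcal L_k$ by a sum gives
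$$\mathbb E(U_k^8\mid\text{earlier waves})\lesssim1+\sum_{j\ge1}2^{-8j}\lesssim1.\tag{S.4}$$

Moreover, for every $j\ge1$ and $z\in A_{kj}$,
$$|h(z,\hat\beta^{(k)})-h_0(z)|\le4^j\tau_kU_k.\tag{S.5}$$
If $n_{kj}\ge1$, this follows from $\mathcal L_k(\hat\beta^{(k)})\le\mathcal L_k(\beta_0)$. If $n_{kj}=0$, the right side exceeds 1.

**Step 4: iteration.** Let $V_k=\max\{1,H(\hat\beta^{(k)})/\eta_k\}$. Since $\eta_0\ge1$, we have $V_0=1$. Also,
$$\tau_k\le\min(\eta_{k-1},\eta_k),\qquad\tau_k\eta_{k-1}=2\eta_k^2.$$
Take the least $j\ge1$ with $16^j\ge V_{k-1}$, so that $16^j\le16V_{k-1}$. By (S.5), Lemma 1 applies with $\tilde\beta=\hat\beta^{(k-1)}$, $\beta=\hat\beta^{(k)}$, $\eta=16^j\eta_{k-1}$ and $\tau=4^j\tau_kU_k$.

Here $\tau/\eta\le U_k$, so $T\lesssim U_k^2V_{k-1}^{1/2}\tau_k$. The second claim of the lemma then gives
$$V_k\lesssim U_k^2V_{k-1}^{3/4}.$$
By (S.4) and Jensen's inequality, $\mathbb EV_k^4\le c_1(\mathbb EV_{k-1}^4)^{3/4}$ for some $c_1\ge1$ depending only on $d$ and $B$. Induction gives $\mathbb EV_k^4\le c_1^4$ for all $k$.

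At $k=K$, the first claim of the lemma and (S.3) give, for every $z$,
$$|z^{\rm T}(\hat\beta^{(K)}-\beta_0)|\lesssim U_K^2V_{K-1}^{3/2}\Big(\sqrt{\frac mC}+\frac{C^{2^{-K}}}C\Big).$$
The last factor is at most $2C^{-1/2}$. Since $m\ge\mu$, it is also at most
$$\Big(1+\frac{C^{2^{-K}}}{1+\sqrt{C\mu}}\Big)\Big(\sqrt{\frac mC}+\frac1C\Big).$$
Finally, $\mathbb E(U_K^4V_{K-1}^3)\lesssim1$. Both bounds in the theorem now follow from (1) and (S.1). ∎

### S.3 Proof of Theorem 3

We index parameters by digits at $K+1$ levels. Each parameter has patterns at which the surrogate misses cases with probability only $\mu$, and this makes $\Lambda_C$ small. We then show that the first $k$ waves reveal almost nothing about the digits beyond level $k$.

Call the patterns $e_1\pm e_i$, $2\le i\le d$, *baseline patterns*. Suppose first that $C^\kappa/(1+C\mu)\le16$. Let $Z$ be uniform on the baseline patterns, let $r=0$, and apply Theorem 1 at $\beta_0=0$. Both parameters lie in $\Theta_\mu(\nu)$ because $\operatorname{expit}(-1)>1/4$, and the theorem follows.

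From now on, assume $C^\kappa/(1+C\mu)>16$. Put $\gamma=\delta/C$, where $\delta\in(0,1)$ is a small constant chosen in Step 5. Until then, implicit constants do not depend on $\delta$.

**Step 1: one coordinate.** Consider a finite ordered set of levels. Level $j$ has an integer $M_j\ge2$ and step sizes $\ell_j,\theta_j>0$. Assume that $M_j\theta_j\le1/2$ at the first level, and that consecutive levels $j<j'$ satisfy
$$2M_{j'}\ell_{j'}\le\ell_j,\qquad2M_{j'}\theta_{j'}\le\theta_j,\qquad(M_{j'}\ell_{j'})^2\theta_j\le4\gamma\ell_j.\tag{S.6}$$
Let $\theta$ be the value of $\theta_j$ at the last level, with $\theta=1$ if there are no levels. For a string $a$ of digits $a_j\in\{0,\dots,M_j-1\}$ and for $\xi\in\{0,1\}$, put
$$x(a)=\sum_ja_j\ell_j,\qquad w(a,\xi)=\sum_ja_j\theta_j+\xi\theta/2.$$

**Lemma 2.** *The values $w(a,\xi)$ are distinct and lie in $[0,1/2]$. There are numbers $F(a)$, with $F(0)=0$ and $|F(a)-F(a')|\le|x(a)-x(a')|/2$, such that for each $(b,\xi)$ the function*
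$$g(a)=F(a)-F(b)-w(b,\xi)\{x(a)-x(b)\}$$
*is nonnegative and has the following properties.*

*(i) At every level $j$, $g(a)\ge(a_j-b_j)^2\ell_j\theta_j/8$.*

*(ii) If $a$ and $a'$ agree before level $j$, then $|x(a)-x(a')|\le M_j\ell_j$ and*
$$|g(a)-g(a')|\le M_j^2\ell_j\theta_j\,\mathbb 1\{a\text{ and }b\text{ agree before }j\}+\sqrt{72\gamma\,g(a)}.$$

*Proof.* The case of no levels is trivial. Otherwise, join the points $(x(a),w(a,\xi))$ by segments, in lexicographic order of $(a,\xi)$.

Backward induction using (S.6) shows that the points sharing all digits before level $j$ span a width of at most $M_j\ell_j$ and a height of at most $M_j\theta_j$. Call the points sharing all digits through level $j$ a *$j$-block*. A $j$-block thus has width at most $\ell_j/2$ and height at most $\theta_j/2$.

Neighboring $j$-blocks with the same earlier digits are translates by $(\ell_j,\theta_j)$. The segment joining them therefore has run at least $\ell_j/2$ and rise at least $\theta_j/2$. Hence the heights of the points increase strictly. The path is the graph of a nondecreasing function $f$ with values in $[0,1/2]$, with its jumps filled in.

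Set $F(a)=\int_0^{x(a)}f$ and write $w=w(b,\xi)$. Since $(x(b),w)$ lies on the path, $g(a)$ is the integral of $|f-w|$ over the interval between $x(b)$ and $x(a)$.

Suppose that $a$ and $b$ first differ at level $i$, and let $n=|a_i-b_i|$. The interval contains $n$ segments joining $i$-blocks. On the $t$-th of these, counted from $b$, the mean of $|f-w|$ is at least $(t-1/2)\theta_i/2$. Summing over $t$ gives
$$g(a)\ge n^2\ell_i\theta_i/8.\tag{S.7}$$
This proves (i) for $j=i$. For $j<i$ the claim is trivial, and for $j>i$ it follows from $\ell_i\theta_i\ge M_j^2\ell_j\theta_j$.

For (ii), $|g(a)-g(a')|$ is at most the integral of $|f-w|$ between $x(a)$ and $x(a')$. If $a$ and $b$ agree before $j$, this is at most $M_j\ell_j\cdot M_j\theta_j$. Otherwise they first differ at some level $i<j$, by $n\ge1$. Then $a$ and $a'$ lie in one $i$-block, whose width is at most $M_{i'}\ell_{i'}$, where $i'$ is the level after $i$. On that block, $|f-w|\le(n+1/2)\theta_i\le3n\theta_i/2$. By (S.6) and (S.7),
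$$|g(a)-g(a')|^2\le9\gamma n^2\ell_i\theta_i\le72\gamma\,g(a).\qquad∎$$

**Step 2: the scales.** We assign the levels $1,\dots,K+1$ to the $d-1$ non-intercept coordinates. In both cases, set
$$M_{K+1}=2,\qquad\ell_k=\gamma M_k^2/\theta_k\quad(1\le k\le K).$$
Coordinates not mentioned below carry no levels.

*Case A.* Three coordinates each carry all odd levels up to $K$. Three others each carry all even levels up to $K$. One more carries only level $K+1$. Put $M=\lfloor C^{\kappa/4}\rfloor\ge2$ and $\theta_{-1}=\theta_0=1$, and set
$$M_k=M^{2^{K-k}},\quad\theta_k=\frac{\theta_{k-2}}{2M_k}\quad(1\le k\le K),\qquad\theta_{K+1}=\min(\theta_{K-1},\theta_K),\qquad\ell_{K+1}=\frac{\gamma M^2}{\theta_{K+1}}.$$

*Case B.* One coordinate carries all the levels. Put $M=\lfloor C^{\kappa/2}\rfloor\ge4$ and $\theta_0=1$, and set
$$M_k=M^{4^{K-k}}\quad(1\le k\le K),\qquad\theta_k=\frac{\theta_{k-1}}{2M_k}\quad(1\le k\le K+1),\qquad\ell_{K+1}=\frac{\gamma M}{\theta_K}.$$

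In both cases, consecutive levels $j<j'$ on one coordinate satisfy
$$M_j\ge4,\qquad2M_{j'}\theta_{j'}=\theta_j,\qquad M_{j'}\ell_{j'}=2\gamma M_j/\theta_j=2\ell_j/M_j.\tag{S.8}$$
For $j'\le K$, the last relation uses $M_j=M_{j'}^4$. These relations imply (S.6). The condition on the first level of each coordinate also holds, so Lemma 2 applies to every coordinate.

Since $M_1\le C^{1/4}$, we have
$$M_1\ell_1=2\gamma M_1^4\le2\delta,\qquad M_k\ell_k\le4\gamma M_1^2\le4\sqrt\gamma\quad(2\le k\le K+1).\tag{S.9}$$
To check the second bound, note that $M_k\ell_k$ decreases along each coordinate. By (S.8), it equals $4\gamma M_1^2$ at the level that follows level 1. In Case A it equals $2\gamma M_1^2$ at level 2. For level $K+1$ in Case A, choose $j\in\{K-1,K\}$ with $\theta_{K+1}=\theta_j$. If $j\ge2$, then $2\ell_{K+1}\le M_j\ell_j$. If $j=1$, then $K=2$ and $2\ell_3=4\gamma M_1^2$.

Finally, $C\ell_{K+1}\theta_{K+1}$ equals $\delta M^2$ in Case A and $\delta M/4$ in Case B. In both cases,
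$$(C\ell_{K+1}\theta_{K+1})^2\gtrsim\delta^2C^\kappa.\tag{S.10}$$

**Step 3: the population.** Now let $a$ and $b$ denote collections of strings, one for each non-intercept coordinate $i=2,\dots,d$. Write $x_i,w_i,F_i,g_i$ for the objects of Lemma 2 on coordinate $i$. For $\xi=(\xi_2,\dots,\xi_d)\in\{0,1\}^{d-1}$, define
$$\beta_a=\Big(\sum_iF_i(a),\,x_2(a),\dots,x_d(a)\Big),\qquad z_{b,\xi}=\big(1,\,-w_2(b,\xi_2),\dots,-w_d(b,\xi_d)\big).$$
The patterns $z_{b,\xi}$ are distinct, and none is a baseline pattern. Their number is at most $2^d\prod_{k\le K}M_k^3\le2^dM_1^6\le2^dC^{3/2}$.

Spread probability $1/2$ uniformly over these patterns, and $1/2$ uniformly over the baseline patterns. This law has the three properties stated in the theorem.

By (S.9), $\|\beta_a\|_1\le6d\sqrt\delta$, and we require $6d\sqrt\delta\le1$. Then $\beta_a\in\Theta$ and all risks exceed $1/4$. Set $r=0$ on the baseline patterns and
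$$r(z_{b,\xi})=p(z_{b,\xi},\beta_b)-\mu.$$
This defines $\nu$, which does not depend on $a$. For fixed $(b,\xi)$, put $G(a)=\sum_ig_i(a)$. Then
$$z_{b,\xi}^{\rm T}(\beta_a-\beta_b)=G(a)\ge0,\qquad m(z_{b,\xi},\beta_a)\ge\mu+\lambda G(a).\tag{S.11}$$
Thus every $\beta_a$ lies in $\Theta_\mu(\nu)$.

Also, $m(z_{a,\xi},\beta_a)=\mu$ for every $\xi$. Any $v$ that is feasible in (1) at $\beta_a$ therefore satisfies $|z_{a,\xi}^{\rm T}v|\le t$, where $t=\sqrt{\mu/C}+1/C$. Changing $\xi_i$ alone gives $|v_i|\le4t/\theta_{K+1}$ for $i\ge2$, because every coordinate has $\theta\ge\theta_{K+1}$. Any one of these constraints then gives $|v_1|\lesssim t/\theta_{K+1}$. Consequently,
$$\Lambda_C(\beta_a)\lesssim\frac{1+C\mu}{(C\theta_{K+1})^2}.\tag{S.12}$$

**Step 4: the information in one response.** Draw all digits independently and uniformly, and let $a_k$ denote the vector of digits at level $k$. For $1\le k\le K$, define
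$$q_k(z,a)=\min\{q(z,\beta_{a'}):a'_1=a_1,\dots,a'_k=a_k\},$$
which depends on $a$ only through $a_1,\dots,a_k$. We claim that, for every pattern $z$,
$$\mathbb E\big[\operatorname{kl}\{q_k(z,a),q(z,\beta_a)\}\mid a_1,\dots,a_{k-1}\big]\lesssim\gamma.\tag{S.13}$$

Let $a'$ attain the minimum. By Lemma 2 and (S.9), $\|\beta_a-\beta_{a'}\|_1\lesssim\sqrt\gamma$. At a baseline pattern we have $m>1/4$, so (S.2) gives the claim.

Now let $z=z_{b,\xi}$, and put $G=G(a)$ and $\Delta=G(a)-G(a')$. Minimality of $a'$ gives $0\le\Delta\le G$. By (S.2) and (S.11), the divergence is $O(\Delta^2/G)$.

On each coordinate, apply Lemma 2(ii) at its first level $j>k$. A coordinate with no such level contributes nothing to $\Delta$. In Case A, $M_j^2\ell_j\theta_j$ equals $\gamma M_j^4\le\gamma M_k^2$ for $j\le K$, and equals $4\gamma M^2$ for $j=K+1$. In Case B, $j=k+1$ and (S.8) gives $M_j^2\ell_j\theta_j=\gamma M_k$. Summing over the coordinates, we obtain
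$$\Delta\le u+7\sqrt{72\gamma G},\qquad u=\begin{cases}10\gamma M_k^2&\text{in Case A},\\ \gamma M_k\mathbb 1\{a_k=b_k\}&\text{in Case B}.\end{cases}$$
Since $\Delta\le G$, we may replace $u$ by $\min(u,G)$ in this inequality. It follows that
$$\Delta^2/G\lesssim\min(u,u^2/G)+\gamma.$$

In Case B, $u$ has conditional mean $\gamma$, which proves (S.13).

In Case A, Lemma 2(i) gives $G\ge\gamma M_k^2\|a_k-b_k\|_2^2/8$, so
$$\min(u,u^2/G)\lesssim\frac{\gamma M_k^2}{1+\|a_k-b_k\|_2^2}.$$
The vector $a_k$ is uniform on $\{0,\dots,M_k-1\}^3$. At most $26n^2$ lattice points lie at sup-norm distance $n\ge1$ from $b_k$. Hence
$$\mathbb E\frac1{1+\|a_k-b_k\|_2^2}\le\frac{26M_k}{M_k^3}=\frac{26}{M_k^2},$$
and (S.13) follows.

**Step 5: the last digit stays hidden.** Fix a $K$-wave procedure. Let $\mathbb P$ be the joint law of $a$ and everything the procedure observes, including its randomization, when the parameter is $\beta_a$. Let $\mathbb P^\circ$ be the corresponding law when each response measured in wave $k$ is instead drawn with mean $q_k(z,a)$. Under both laws, the pool has law $\nu^{\otimes N}$ and is independent of $a$.

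Let $I_k$ be the set of records selected in wave $k$. The chain rule gives
$$\mathrm{KL}(\mathbb P^\circ\,\|\,\mathbb P)=\mathbb E^\circ\sum_{k=1}^K\sum_{i\in I_k}\operatorname{kl}\{q_k(z_i,a),q(z_i,\beta_a)\}.$$
Under $\mathbb P^\circ$, the history before wave $k$ and the digits $a_1,\dots,a_{k-1}$ are jointly independent of $(a_k,\dots,a_{K+1})$. That history determines $I_k$, so (S.13) applies to each selected record. Therefore
$$\mathrm{KL}(\mathbb P^\circ\,\|\,\mathbb P)\lesssim\gamma\,\mathbb E^\circ\sum_k|I_k|\le\delta.$$
Choose $\delta$, depending only on $d$ and $B$, so that this divergence is at most $1/32$ and $6d\sqrt\delta\le1$. The total variation distance between the two laws is then at most $1/8$.

Under $\mathbb P^\circ$, the binary digit $a_{K+1}$ is independent of $(\hat p,a_1,\dots,a_K)$. Changing it moves one coordinate of $\beta_a$ by $\ell_{K+1}$. This moves the risk function by at least $\lambda\ell_{K+1}/\sqrt{2d}$ in $\|\cdot\|_\nu$. By (S.1), the event
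$$\mathcal E(\hat p,\beta_a)\ge\lambda^2\ell_{K+1}^2/(4d)\tag{S.14}$$
has $\mathbb P^\circ$-probability at least $1/2$, and hence $\mathbb P$-probability at least $3/8$. It therefore has probability at least $3/8$ under some fixed $\beta_a$.

By (S.10) and (S.12),
$$\ell_{K+1}^2\gtrsim\frac{C^\kappa}{1+C\mu}\,\Lambda_C(\beta_a).$$
Since $C^\kappa/(1+C\mu)>16$, this proves the theorem. ∎

**The bounds in Table 2.** Take Case A with $K=2$ and $\mu=0$. Then $M\asymp C^{1/8}$, $\theta_3=1/(2M^2)$ and $\ell_3=2\gamma M^4\asymp C^{-1/2}$. By (S.14), every procedure with at most two waves has $\max_aR(\beta_a)\gtrsim C^{-1}$. By (S.12), $\Lambda_C(\beta_a)\lesssim C^{-3/2}$ for all $a$. Theorem 2, applied to this same population with the stated numbers of waves, gives all the upper bounds. ∎
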